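\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,setspace,titlesec,natbib}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bfseries\Large\centering}
\bibpunct{(}{)}{;}{a}{}{,}
\setlist[enumerate]{label=(\roman*),topsep=1ex,itemsep=0ex}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cur{\mathrm{cur}}
\def\cyc{\mathrm{cyc}}
\def\Leb{\mathrm{Leb}}
\def\cc{\mathsf{c}}
\def\LR{\mathcal{L}}

\begin{document}
\onehalfspacing

\title{\bf Design-based Inference beyond the Sharp Bounds on Quantiles of Individual Treatment Effects in Evenly Spread Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

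\begin{abstract}
In a completely randomized experiment without covariates, the sharp (Makarov) bounds on quantiles of individual treatment effects (ITEs) are usually regarded as the limit of what can be learned. Du and Li (2026) showed that a design-based confidence band reaches them. We show that design-based inference can go further. We construct a single confidence set for the joint distribution of the potential outcomes that uses only the two unordered samples of observed outcomes and is valid for every finite population. Suppose that the populations approach a limit at a mild rate and are evenly spread: their marginal distribution functions lie within $o(n^{-(r+1)/(2r+1)})$ of functions with $r+1$ bounded derivatives, for some $r\ge1$. The set then recovers the part of the limit that lies on continuously differentiable curves, without knowing the curves. If curves carry all the mass, the resulting band shrinks to the true ITE quantile function at its continuity points. We also prove three lower bounds for limits with smooth positive marginal densities. If the evenness rate is weakened by a logarithmic factor, no valid procedure can be guaranteed to exceed the sharp bound. If the mass off the curves has a positive continuous density, none can be guaranteed to exceed our limit, except possibly at countably many quantile levels. Finally, no valid procedure achieves recovery for all graphs that are H\"older continuous of every order below one.
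\end{abstract}

\section{Introduction}

An experiment shows each unit under one treatment only. It therefore measures the average effect well, but says much less about how many units gain or lose, and by how much \citep{heckman1997}. These questions concern the distribution of individual treatment effects (ITEs). When the units are independent and identically distributed (i.i.d.), the law of the data depends only on the two marginal distributions of the potential outcomes. An ITE quantile can then be located no better than between the bounds of \citet{makarov1982}, usually called the sharp bounds \citep{fan2010,zhang2024}.

Design-based inference instead fixes the potential outcomes and takes the assignment to be the only source of randomness. In this framework, \citet{caughey2023}, \citet{chenli2024} and \citet{kim2026} built finite-sample valid bands for ITE quantiles from rank statistics. \citet{du2026} recently proved that the band built from the Kolmogorov--Smirnov (KS) statistic is asymptotically at least as informative as the sharp bounds. Their sufficient condition asks the marginal distributions to converge at the rate $o(n^{-\kappa})$ for some $\kappa<1/2$. This leaves the converse open. Can a valid design-based band converge to something better than the sharp bounds?

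The i.i.d.\ argument does not settle the matter, because the randomization distribution depends on how the potential outcomes are paired \citep{copas1973,christy2025}. For binary outcomes, \citet{chen2026} showed that little can be gained from this dependence. They liken the problem to estimating a correlation from one draw of a bivariate Gaussian. Our starting point is that a continuous outcome supplies many such draws, one for each bin of a histogram. We show that in some populations these draws suffice to recover the whole joint distribution.

More precisely, we construct one confidence set that is valid for every finite population (Theorem \ref{thm:valid}). It uses neither covariates nor unit labels. For convergent populations whose marginals are close enough to smooth functions, it recovers all the mass that the limit places on continuously differentiable curves, so that Makarov's bound is needed only for the remaining mass (Theorem \ref{thm:consist}). For instance, it tells $Y(1)=Y(0)$ apart from $Y(1)=-Y(0)$ when the outcomes form a grid of Gaussian quantiles, although these two populations have identical marginals.

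We then show that the result has little room for improvement when the limiting marginal densities are smooth and positive. The required closeness to a smooth function is optimal up to a logarithmic factor (Theorem \ref{thm:rate}). For infinitely smooth marginals the critical exponent is $\kappa=1/2$, exactly where the condition of \citet{du2026} stops. Mass with a positive continuous density cannot be recovered, even by a procedure that knows the limit (Theorem \ref{thm:density}). Continuous differentiability of the curves cannot be relaxed to H\"older continuity of all orders below one (Theorem \ref{thm:holder}). These results concern what is possible asymptotically. We do not offer the confidence set as a practical method.

Section \ref{sec:frame} fixes notation, and Section \ref{sec:review} recalls earlier work. Section \ref{sec:set} constructs the confidence set, Section \ref{sec:consist} finds its limit, and Section \ref{sec:lower} states the lower bounds. Section \ref{sec:con} lists open questions. All proofs are in the supplementary material.

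\section{Framework and notation}\label{sec:frame}

A population consists of $n$ fixed pairs $(Y_i(1),Y_i(0))\in\R^2$, with ITEs $\tau_i=Y_i(1)-Y_i(0)$. Let $P_n$ be the empirical distribution of the pairs, with marginal distribution functions $F_{n1}$ and $F_{n0}$. A completely randomized experiment (CRE) treats a uniformly random set of $n_1$ units and leaves $n_0=n-n_1$ as controls, where $n_1,n_0\ge1$. We observe the treatment indicators $Z_i$ and the outcomes $Y_i=Y_i(Z_i)$. Let $\hat F_{nz}$ be the empirical distribution function of the outcomes in group $z$, and put $\sigma^2=n_1n_0/n^2$. In every asymptotic statement, $n_1/n$ converges to a point of $(0,1)$.

For a distribution $Q$ of a pair $(y_1,y_0)$, write $\tau=y_1-y_0$ and
\[
q_\beta(Q)=\inf\{c:Q(\tau\le c)\ge\beta\},\qquad 0<\beta<1 .
\]
The target is $q_\beta(P_n)$, the $\lceil n\beta\rceil$th smallest ITE. Fix $\alpha\in(0,1)$. A sequence $L_n$ of measurable functions of the data is a \emph{valid bound} for the $\beta$ quantile if
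\[
\Pr\{L_n\le q_\beta(P_n)\}\ge1-\alpha\quad\text{for every $n$ and every population of size $n$.}
\]

\section{Review of existing approaches}\label{sec:review}

Let $\mu$ be a finite measure on $\R^2$ with continuous marginal distribution functions $H_1$ and $H_0$. Let $\Pi(\mu)$ be the set of measures with the same marginals. Makarov's theorem \citep{makarov1982,frank1987,zhang2024} states that
\begin{equation}\label{eq:makarov}
\min_{\nu\in\Pi(\mu)}\nu(\tau>c)=\Psi_\mu(c)\equiv\sup_b\{H_0(b)-H_1(b+c)\}.
\end{equation}
For a distribution $P$ with continuous marginals, the sharp lower bound on the $\beta$ quantile is therefore
\[
\underline\tau_\beta=\inf_{Q\in\Pi(P)}q_\beta(Q)=\inf\{c:\Psi_P(c)\le1-\beta\}.
\]
It equals $2\Phi^{-1}(\beta/2)$ for standard Gaussian marginals. \citet[Theorems 5 and 6]{du2026} showed that their band is, up to rounding, the plug-in estimate of this bound with $\beta$ lowered by a KS critical value.

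The other closely related literature is on broken samples, in which the two coordinates of an i.i.d.\ sample are observed as unlinked lists \citep{degroot1971}. \citet{bai2005} and \citet{jiao2026} determined when a \emph{known} joint law can be told apart from independence. The latter authors do so by correlating histogram fluctuations, an idea that we also use. \citet{gong2026} treat an unknown linear dependence. In our problem the two lists come from disjoint sets of units, the curves are unknown and nonparametric, and validity is required for every fixed population. Our lower bounds use the second moment formula of \citet{bai2005} and a contiguity property of the kind proved by \citet{harchaoui2020}.

\section{A confidence set from the roughness of the observed histograms}\label{sec:set}

\subsection{Motivation}

Pool all the observed outcomes into one histogram. A unit whose two potential outcomes share a bin contributes the same count under every assignment. Any other unit lands in one of two bins at random, and adds about $2\sigma^2$ to the total variance of the counts. No fixed population can cancel this noise. If the pooled histogram turns out to be very smooth, then few units can have moved between bins.

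This inference needs no assumption on the population. It is informative only when the population's own histograms are smooth, since otherwise the observed histogram is rough in any case. We now replace the diagonal $y_1=y_0$ by an arbitrary polygonal path, and pay for the search over paths with a union bound weighted by description length, as in Occam bounds \citep{blumer1987}.

\subsection{Construction and finite-sample validity}

A \emph{template} $\omega$ is a finite sequence of integers. It lists three positive integers $m,\ell,d$, then the endpoints of two nonempty finite ranges $\mathcal K_1,\mathcal K_0\subset\Z$, and then the coordinates of one or more vectors in $\Z^2$. The partial sums of these vectors, divided by $m$, are the vertices of a polygonal path. The template determines the following objects, with bins $I_k=((k-1)/m,k/m]$.
\begin{enumerate}
\item The $\mathcal K_1\times\mathcal K_0$ matrix $S$ has $S_{kl}=1$ if the cell $I_k\times I_l$ contains a point within $3/m$ of the path, and $S_{kl}=0$ otherwise. The union of the cells with $S_{kl}=1$ is $\mathcal S_\omega$.
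\item The number $\Delta$ is the maximum of $1$ and all row and column sums of $S$. Since $\|S\|\le\Delta$, the matrix
\[
M=\begin{pmatrix}\Delta I&-S\\-S^\top&\Delta I\end{pmatrix}
\quad\text{satisfies}\quad 0\preceq M\preceq2\Delta I .
\]
\item Cut each $\mathcal K_z$ into consecutive blocks of $\ell$ indices, the last possibly shorter. The space $\mathcal V\subset\R^{\mathcal K_1}\times\R^{\mathcal K_0}$ consists of the vectors that are polynomials of degree less than $d$ on each block.
\end{enumerate}
Let $N_{zk}$ count the observed outcomes of group $z$ in $I_k$. We measure roughness by
\[
D=\min_{v\in\mathcal V}(X-v)^\top M(X-v),\qquad X=\big((N_{1k})_{k\in\mathcal K_1},(-N_{0l})_{l\in\mathcal K_0}\big).
\]
For an error probability $\gamma\in(0,1)$, set
\begin{gather*}
\rho=\sqrt{\frac{\log(8n/\gamma)}{2\min(n_1,n_0)}},\qquad
t_\omega=\log\frac{2(n+1)}{\gamma}+\sum_j\log\{5(1+|\omega_j|)^2\},\\
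\hat u=\sum_{z}\sum_{k\in\mathcal K_z}\frac{N_{zk}}{n_z},\qquad
\hat w=2\rho+\max_z\max_{k\in\mathcal K_z}\frac{N_{zk}}{n_z},
\end{gather*}
where $\omega_j$ runs over the entries of $\omega$. Our lower bound on the fraction of units in $\mathcal S_\omega$ is
\begin{equation}\label{eq:phat}
\hat p_\omega=\frac{\Delta\hat u}{2}-\frac{D}{2n\sigma^2}
-\Delta\Big\{2\rho+2\hat w\dim\mathcal V+\frac{\sqrt{2\hat w t_\omega}}{\sigma^2}\Big\}.
\end{equation}
Let $\mathcal C_n$ be the set of distributions $Q$ on $\R^2$ whose marginal distribution functions are uniformly within $\rho$ of $\hat F_{n1}$ and $\hat F_{n0}$, and which satisfy $Q(\mathcal S_\omega)\ge\hat p_\omega$ for every template. Define the band
\[
L_{n,\beta}=\inf_{Q\in\mathcal C_n}q_\beta(Q),\qquad U_{n,\beta}=\sup_{Q\in\mathcal C_n}q_\beta(Q).
\]

\begin{theorem}\label{thm:valid}
For every finite population and every CRE, $\Pr(P_n\in\mathcal C_n)\ge1-\gamma$. In particular, with probability at least $1-\gamma$, we have $L_{n,\beta}\le q_\beta(P_n)\le U_{n,\beta}$ for all $\beta\in(0,1)$.
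\end{theorem}

\begin{remark}
From now on we take $\gamma=\alpha/n$. The maximum of $L_{n,\beta}$ and the KS band with error probability $\alpha-\alpha/n$ is then a simultaneous $1-\alpha$ lower band. The gains below thus cost only a vanishing share of the error probability.
\end{remark}

\section{Consistency beyond the sharp bounds}\label{sec:consist}

\subsection{Bounds given the part of the distribution on curves}

A \emph{curve} is a set $\{(g(y),y):y\in I\}$, where $I$ is a compact interval and $g$ is continuously differentiable with nonvanishing derivative. Let $P$ have continuous marginals. Among countable unions of curves there is one of largest $P$-measure, and we write $P^\cur$ for the restriction of $P$ to it. Define
\[
\Pi^\star(P)=\{Q\in\Pi(P):Q\ge P^\cur\},\qquad \tau^\star_\beta=\inf_{Q\in\Pi^\star(P)}q_\beta(Q).
\]
The members of $\Pi^\star(P)$ keep $P^\cur$ and pair the remaining mass arbitrarily. By \eqref{eq:makarov},
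\begin{equation}\label{eq:taustar}
\tau^\star_\beta=\inf\{c:P^\cur(\tau>c)+\Psi_{P-P^\cur}(c)\le1-\beta\}.
\end{equation}
Thus $\underline\tau_\beta\le\tau^\star_\beta\le q_\beta(P)$. The first inequality is an equality if $P^\cur=0$, and the second if $P^\cur=P$.

\subsection{Consistency for evenly spread populations}

For an integer $r\ge1$, put $\delta_n=n^{-1/(2r+1)}$ and $\kappa_r=(r+1)/(2r+1)$.

\begin{assumption}\label{as:even}
For some $r\ge1$ and some distribution $P$ with continuous marginals $F_1$ and $F_0$, the sequence of populations has the following properties.
\begin{enumerate}
\item There are couplings $(W_n,W_n')$ of $P_n$ and $P$ such that $\|W_n-W_n'\|/\delta_n\to0$ in probability.
\item For $z=0,1$, there is an open set $O_z$ of $F_z$-probability one such that, on every compact interval $I\subset O_z$,
\[
\sup_I|F_{nz}-G_{nz}|=o(n^{-\kappa_r})
\]
for some functions $G_{nz}$ whose derivatives of orders $1,\dots,r+1$ are continuous on $I$ and bounded uniformly in $n$.
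\end{enumerate}
\end{assumption}

Part (i) is mild, and i.i.d.\ sampling delivers it (Lemma \ref{lem:couple}). Part (ii) is the real restriction. It holds for all large $r$ if each $F_z$ is infinitely differentiable and $n^\kappa\sup|F_{nz}-F_z|\to0$ for some $\kappa>1/2$. This is Assumption 1(i) of \citet{du2026} with the exponent moved above $1/2$.

\begin{theorem}\label{thm:consist}
Under Assumption \ref{as:even}, the following hold.
\begin{enumerate}
\item $\Pr(\mathcal C_n\subset\mathcal U)\to1$ for every weakly open set $\mathcal U$ of distributions that contains $\Pi^\star(P)$.
\item $\Pr(L_{n,\beta}\ge c)\to1$ for every $\beta\in(0,1)$ and $c<\tau^\star_\beta$.
\item If $P^\cur=P$, then $L_{n,\beta}$ and $U_{n,\beta}$ both converge in probability to $q_\beta(P)$ at every continuity point of $\beta\mapsto q_\beta(P)$.
\end{enumerate}
\end{theorem}

The set $\mathcal C_n$ does not depend on $P$, $r$ or the curves. The following examples describe populations to which the theorem applies.

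\begin{example}[An unobserved trait]\label{ex:trait}
Let $Y_i(z)=\phi_z(s_i)$, with one $s_i$ in each interval $((j-1)/n,j/n)$ for $1\le j\le n$, in any order. Suppose that $\phi_1$ and $\phi_0$ are twice continuously differentiable on $(0,1)$ and have finitely many critical points. They need not be monotone. Let $P$ be the law of $(\phi_1(s),\phi_0(s))$ for uniform $s$. Each set $\{\phi_z\le y\}$ is a union of boundedly many intervals, so $\sup|F_{nz}-F_z|=O(1/n)$. Moreover, $F_z$ is twice continuously differentiable outside a finite set, and $\phi_z$ is locally Lipschitz. Assumption \ref{as:even} therefore holds with $r=1$, and $P^\cur=P$.

For instance, let $Y_i(0)=\Phi^{-1}(i/(n+1))$ and $\beta=0.9$. The band shrinks to $0$ if $Y_i(1)=Y_i(0)$, and to about $2.56$ if $Y_i(1)=-Y_i(0)$. The sharp lower bound is about $-0.25$ in both cases.
\end{example}

\begin{example}[Grid populations]\label{ex:grid}
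Draw $n$ i.i.d.\ pairs from $P$. For $z=0,1$, replace the $j$th smallest value of coordinate $z$ by $F_z^{-1}(j/(n+1))$. We call the result a \emph{grid population from $P$}. It is a Latin hypercube sample with dependence \citep{stein1987}, and satisfies $\sup|F_{nz}-F_z|\le1/n$. Under Assumption \ref{as:smooth} below, it satisfies Assumption \ref{as:even}(ii), and Lemma \ref{lem:couple} gives part (i) on events of probability tending to one.
\end{example}

\section{Lower bounds for all valid procedures}\label{sec:lower}

We now examine three features of Theorem \ref{thm:consist}: the rate in Assumption \ref{as:even}(ii), the limit $\tau^\star_\beta$, and the smoothness of the curves.

\begin{assumption}\label{as:smooth}
The marginals of $P$ have positive densities on $\R$ whose derivatives of orders $0,\dots,r$ are bounded and continuous.
\end{assumption}

\subsection{The evenness rate}

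\begin{theorem}\label{thm:rate}
Suppose that Assumption \ref{as:smooth} holds, $L_n$ is a valid bound for the $\beta$ quantile, and $c>\underline\tau_\beta$. Then $\limsup_n\Pr(L_n>c)\le\alpha$ along some sequence of populations with the following two properties.
\begin{enumerate}
\item Assumption \ref{as:even} holds with $o(n^{-\kappa_r})$ replaced by $O\{(\log n/n)^{\kappa_r}\}$.
\item $\sup|F_{nz}-F_z|=O(\sqrt{\log n/n})$ for $z=0,1$.
\end{enumerate}
\end{theorem}

When $P^\cur=P$, a logarithmic factor in the rate thus separates full recovery from no guaranteed gain over the sharp bound. By property (ii), the limit obtained by \citet{du2026} is the best that can be guaranteed under their assumption, for every $\kappa<1/2$. By Theorem \ref{thm:consist}, this stops being true for every $\kappa>1/2$, provided that the marginals are infinitely differentiable, the coupling distance is polynomially small and $\tau^\star_\beta>\underline\tau_\beta$.

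\subsection{Mass with a density}

\begin{theorem}\label{thm:density}
Suppose that Assumption \ref{as:smooth} holds, and that $P-P^\cur$ is zero or has a positive continuous density on $\R^2$. Let $0<\beta<\beta'<1$ and $c>\tau^\star_{\beta'}$. There is $\eta>0$ such that every valid bound $L_n$ for the $\beta$ quantile satisfies
\[
\liminf_n\Pr(L_n\le c)\ge\eta,
\]
where the probability is over a grid population from $P$ and the assignment. The same inequality holds along some fixed sequence of grid populations satisfying Assumption \ref{as:even}.
\end{theorem}

The function $\beta\mapsto\tau^\star_\beta$ is monotone, so for all but countably many $\beta$ the theorem covers every $c>\tau^\star_\beta$. At these levels, Theorems \ref{thm:consist} and \ref{thm:density} identify $\tau^\star_\beta$ as the best limit that can be guaranteed. The competitor $L_n$ may be chosen with knowledge of $P$, and hence of the exact marginals of the grid population.

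\subsection{Rougher curves}

\begin{theorem}\label{thm:holder}
Let $L_n$ be a valid bound for the $\beta$ quantile, and let $2\Phi^{-1}(\beta/2)<c<c'<\sqrt2\,\Phi^{-1}(\beta)$. There is a distribution $P$ with standard Gaussian marginals such that:
\begin{enumerate}
\item $P$ is carried by countably many graphs of functions on compact intervals, each H\"older continuous of every order below one;
\item $q_\beta(P)>c'$;
\item $\limsup_n\Pr(L_n\le c)>0$ along some fixed sequence of grid populations that satisfies Assumption \ref{as:even} with limit $P$ for every $r$.
\end{enumerate}
\end{theorem}

At the median, we may take $c$ just above the sharp bound, which is about $-1.35$, and $c'$ just below $0$. If these graphs were curves, $L_{n,\beta}$ would exceed $c'$ with probability tending to one. The distribution in Theorem \ref{thm:holder} depends on the procedure, so the obstacle is the cost of searching over rough graphs.

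\section{Conclusion}\label{sec:con}

The sharp bounds are the limit of design-based inference for populations that fluctuate like i.i.d.\ samples. For more evenly spread populations, a single valid procedure also recovers the part of the joint distribution that lies on curves.

Several questions remain. We have not determined the best rate of convergence in Theorem \ref{thm:consist}, or the best limit when $P-P^\cur$ is singular or has a density that vanishes somewhere. The constants in \eqref{eq:phat} are large and there are infinitely many templates, so a practical version would need further work. Systematic and finely stratified samples of units would be the natural place to try one.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\begin{center}\bf\LARGE Supplementary Material\end{center}

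Appendices \ref{app:valid}--\ref{app:holder} prove Theorems \ref{thm:valid}--\ref{thm:holder} in order. Auxiliary notation is local to each appendix unless we refer back to it.

\section{Proof of Theorem \ref{thm:valid}}\label{app:valid}

The theorem rests on a lower tail bound that holds for every centering vector. Its proof combines Esseen's characteristic function method with Herbst's argument.

\begin{lemma}\label{lem:tail}
Let $v_0,v_1,\dots,v_n$ be fixed vectors with $\sum_{i=1}^nv_iv_i^\top\preceq\Lambda I$. Put $T=\sum_{i=1}^n\|v_i\|^2$ and $V=v_0+\sum_{i=1}^nZ_iv_i$. Under the CRE, for every $t>0$,
\[
\Pr\big(\|V\|^2<\sigma^2T-\sqrt{T\Lambda t}\big)\le(n+1)e^{-t}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:tail}]
We may assume $T>0$. First let the $Z_i$ be independent Bernoulli$(n_1/n)$ variables. Their characteristic function at $x$ has squared modulus $1-2\sigma^2(1-\cos x)$, so its modulus is at most $e^{-\sigma^2(1-\cos x)}$. Let $\xi$ be a standard Gaussian vector and $\theta>0$. Then
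\begin{equation}\label{eq:fourier}
\E e^{-\theta\|V\|^2/2}=\E_\xi\E_Ze^{\mathrm i\sqrt\theta\langle\xi,V\rangle}\le\E e^{-\sigma^2\psi(\xi)},
\qquad\psi(\xi)=\sum_{i=1}^n\{1-\cos(\sqrt\theta\langle\xi,v_i\rangle)\}.
\end{equation}
Since $\|\sum a_iv_i\|^2\le\Lambda\sum a_i^2$ and $\sin^2x\le2(1-\cos x)$, we have $\|\nabla\psi\|^2\le2\theta\Lambda\psi$.

Let $H(s)=\log\E e^{-s\psi(\xi)}$. Apply the Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le2\E\|\nabla f\|^2$ \citep[Chapter 5]{boucheron2013} to $f=e^{-s\psi/2}$. This gives $sH'(s)-H(s)\le-s^2\theta\Lambda H'(s)$. Thus $(1/s+\theta\Lambda)H(s)$ is nonincreasing in $s>0$, and its limit at zero is $-\E\psi$. Also, because $\|v_i\|^2\le\Lambda$,
\[
\E\psi=\sum_i\big(1-e^{-\theta\|v_i\|^2/2}\big)\ge\frac{\theta T}{2}\Big(1-\frac{\theta\Lambda}{4}\Big).
\]
Using $\sigma^2\le1/4$ and $(1-a)/(1+a)\ge1-2a$ for $a\ge0$, we obtain
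\[
H(\sigma^2)\le-\frac{\sigma^2\E\psi}{1+\theta\Lambda/4}\le-\frac{\theta\sigma^2T}{2}+\frac{\theta^2T\Lambda}{16}.
\]
By \eqref{eq:fourier} and Markov's inequality, $\Pr(\|V\|^2<\sigma^2T-x)\le\exp(-\theta x/2+\theta^2T\Lambda/16)$. For $x=\sqrt{T\Lambda t}$ and $\theta=4x/(T\Lambda)$, the right side is $e^{-t}$.

The CRE is obtained by conditioning on $\sum Z_i=n_1$. This event has probability at least $1/(n+1)$, because $n_1$ is the mode of the binomial distribution.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:valid}]
Let $\mathcal E$ be the event that $\sup|\hat F_{nz}-F_{nz}|\le\rho$ for $z=0,1$. Hoeffding's inequality for sampling without replacement, applied at each of the at most $n$ jumps of $F_{nz}$, gives $\Pr(\mathcal E^c)\le\sum_z2ne^{-2n_z\rho^2}\le\gamma/2$.

Fix a template. Let $e_i\in\R^{\mathcal K_1}\times\R^{\mathcal K_0}$ have entry $1$ at $(z,k)$ if $Y_i(z)\in I_k$, and $0$ otherwise. Then $X$ equals a fixed vector plus $\sum Z_ie_i$. Let $u$ and $w$ be the sum and the maximum of the entries of $n^{-1}\sum e_i$. On $\mathcal E$ we have $|\hat u-u|\le4\rho$ and $w\le\hat w\le w+4\rho$.

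Each $e_i$ has at most two nonzero entries, so $\sum e_ie_i^\top\preceq2nwI$. With $\Lambda=4\Delta nw$, it follows that
\begin{equation}\label{eq:trace}
\sum_iM^{1/2}e_ie_i^\top M^{1/2}\preceq\Lambda I,\qquad
T_0\equiv\sum_ie_i^\top Me_i=n\{\Delta u-2P_n(\mathcal S_\omega)\}\le2\Delta n .
\end{equation}
Let $A$ be the orthogonal projection onto the orthogonal complement of $M^{1/2}\mathcal V$, so that $D=\|AM^{1/2}X\|^2$. Apply Lemma \ref{lem:tail} with $v_i=AM^{1/2}e_i$. By \eqref{eq:trace}, $T_0-\Lambda\dim\mathcal V\le T\le2\Delta n$. Hence, except with probability $(n+1)e^{-t_\omega}$,
\[
D\ge n\sigma^2\{\Delta u-2P_n(\mathcal S_\omega)-4\Delta w\dim\mathcal V\}-2\Delta n\sqrt{2wt_\omega}.
\]
On $\mathcal E$, this implies $P_n(\mathcal S_\omega)\ge\hat p_\omega$.

Finally, $\sum_{x\in\Z}\{5(1+|x|)^2\}^{-1}<1/2$. Summing over all nonempty finite sequences of integers gives $\sum_\omega(n+1)e^{-t_\omega}\le\gamma/2$, which completes the proof.
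\end{proof}

\section{Proof of Theorem \ref{thm:consist}}

We first treat a single curve. Write $\Gamma^\varepsilon$ for the closed $\varepsilon$-neighborhood of $\Gamma$.

\begin{lemma}\label{lem:curve}
Under Assumption \ref{as:even}, let $\Gamma\subset O_1\times O_0$ be a curve. There are deterministic templates $\omega_n$, with $m\to\infty$, such that $\mathcal S_{\omega_n}\subset\Gamma^{7/m}$ and $\hat p_{\omega_n}\ge P(\Gamma)-o_\Pr(1)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:curve}]
First, we choose the template. Take compact intervals $J_z\subset O_z$ that contain the projections of $\Gamma$ in their interiors. Choose $\varepsilon_n\to0$ with $\varepsilon_n\ge1/\log n$ such that
\[
\sup_{J_z}|F_{nz}-G_{nz}|\le\varepsilon_n\delta_n^{r+1},\qquad\Pr(\|W_n-W_n'\|>\varepsilon_n\delta_n)\to0 .
\]
Set $\ell=\lceil\varepsilon_n^{-1/2}\rceil$, $m=\lceil\ell/\delta_n\rceil$ and $d=r$, and let $\mathcal K_z$ index the bins contained in $J_z$. Then $m\varepsilon_n\delta_n\to0$, $m\rho\to0$ and $\log n=o(m)$.

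Let $\Gamma$ be the graph of $g$. Since $g'$ is uniformly continuous, there are integers $h\to\infty$, $h\le\sqrt m$, such that $g'$ varies by at most $1/h$ on intervals of length $h/m$. Interpolate $g$ linearly at $O(m/h)$ points spaced at most $h/m$ apart. The error is at most $1/m$. Rounding the vertices to $m^{-1}\Z^2$ gives a path within Hausdorff distance $2/m$ of $\Gamma$. Its first integer vector has size $O(m)$ and the others have size $O(h)$. Therefore
\[
t_\omega=O\{\log n+(m/h)\log h\}=o(m).
\]
For large $n$ we have $\Gamma^{1/m}\subset\mathcal S_\omega\subset\Gamma^{7/m}$. The first inclusion and the coupling give $P_n(\mathcal S_\omega)\ge P(\Gamma)-o(1)$. The second gives $\Delta=O(1)$, because $g$ and its inverse are Lipschitz.

Second, we bound the penalty in \eqref{eq:phat}, using the notation of Appendix \ref{app:valid}. Since $G_{nz}'$ is bounded, $w=O(1/m)$. Since $\Pr(\mathcal E)\to1$, we get $\hat w=O_\Pr(1/m)$ and $\hat u-u=o_\Pr(1)$. Also $\dim\mathcal V=O(m/\ell)$. The last term of \eqref{eq:phat} is thus $o_\Pr(1)$.

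Third, we bound $D$. On each block, Taylor's theorem puts $G_{nz}'$ within $O\{(\ell/m)^r\}$ of a polynomial of degree less than $r$. The integral of that polynomial over $I_k$ is a polynomial in $k$ of degree less than $r$. Hence some $v\in\mathcal V$ differs from $\E X$ in each entry by
\[
O(n\varepsilon_n\delta_n^{r+1}+n\ell^rm^{-r-1})=O(n\delta_n^{r+1}/\ell).
\]
There are $O(\ell/\delta_n)$ entries and $n\delta_n^{2r+1}=1$, so $\|\E X-v\|^2=O(n/\ell)=o(n)$. With $D_0=\|M^{1/2}(X-\E X)\|^2$, this gives $\sqrt D\le\sqrt{D_0}+o(\sqrt n)$.

The variance formula for sampling without replacement gives $\E D_0\le\sigma^2T_0\,n/(n-1)$. Lemma \ref{lem:tail}, with $v_i=M^{1/2}e_i$ and $t=2\log(n+1)$, gives $\E(\sigma^2T_0-D_0)_+=o(n)$. Together these imply $\E(D_0-\sigma^2T_0)_+=o(n)$. Thus $D\le\sigma^2T_0+o_\Pr(n)$. Substituting \eqref{eq:trace} into \eqref{eq:phat} yields $\hat p_\omega\ge P_n(\mathcal S_\omega)-o_\Pr(1)$.
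\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:consist}]
The intersection of a curve with the open set $O_1\times O_0$ is a countable union of curves. So $P^\cur$ is carried by countably many curves inside $O_1\times O_0$. List these curves, together with all the subarcs obtained by repeatedly bisecting their domains, as $\Gamma_1,\Gamma_2,\dots$.

Let $\mathcal A_j$ be the set of $Q$ whose marginals are uniformly within $1/j$ of $F_1$ and $F_0$, and which satisfy $Q(\Gamma_i^{1/j})\ge P(\Gamma_i)-1/j$ for all $i\le j$. Assumption \ref{as:even}(i) and the continuity of $F_z$ imply $\sup|F_{nz}-F_z|\to0$. Together with $\Pr(\mathcal E)\to1$ and Lemma \ref{lem:curve}, this gives $\Pr(\mathcal C_n\subset\mathcal A_j)\to1$ for each $j$.

Any sequence $Q_j\in\mathcal A_j$ is tight. If $Q$ is a weak limit point, then $Q\in\Pi(P)$. The portmanteau theorem gives $Q(\Gamma_i^\varepsilon)\ge P(\Gamma_i)$ for every $\varepsilon>0$, and hence $Q(\Gamma_i)\ge P(\Gamma_i)$. Both measures have no atoms, so this inequality extends from dyadic subarcs to all Borel subsets of each listed curve. Thus $Q\in\Pi^\star(P)$. It follows that $\mathcal A_j\subset\mathcal U$ for some $j$, which proves (i).

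For (ii), apply (i) to $\{Q:Q(\tau\le c)<\beta\}$. This set is weakly open, and it contains $\Pi^\star(P)$ when $c<\tau^\star_\beta$.

For (iii), we have $\Pi^\star(P)=\{P\}$. If $c'>q_\beta(P)$ and $\beta$ is a continuity point, the open set $\{Q:Q(\tau<c')>\beta\}$ contains $P$. So $\Pr(U_{n,\beta}\le c')\to1$. By Theorem \ref{thm:valid}, $L_{n,\beta}\le U_{n,\beta}$ with probability at least $1-\alpha/n$. Combining these facts with (ii) proves (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

All three lower bounds average over random populations, a device also used by \citet{chen2026}. To pass to fixed populations we use the following \emph{selection step}. Suppose that a random population lies in a set $\mathcal G_n$ with probability tending to one. Then some population in $\mathcal G_n$ gives the event $\{L_n\le c\}$ at least its average probability, up to $o(1)$. The next lemma lets us build Assumption \ref{as:even}(i) into $\mathcal G_n$, since $n^{-2/5}=o(\delta_n)$ for every $r\ge1$.

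\begin{lemma}\label{lem:couple}
Let $Q$ have positive continuous marginal densities, and draw an i.i.d.\ population or a grid population from $Q$. There are constants $\varepsilon_n\to0$ such that, with probability tending to one, some coupling of $P_n$ and $Q$ has distance at most $3n^{-2/5}$ outside a set of mass $\varepsilon_n$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:couple}]
Partition the plane into squares of side $n^{-2/5}$. A bounded region meets $O(n^{4/5})$ of them. For an i.i.d.\ population, the Cauchy--Schwarz inequality bounds the expected sum of $|P_n-Q|$ over these squares by $O(n^{-1/10})$. Since the region can be taken large, the sum over all squares tends to zero in probability. Coupling within squares gives distance at most $\sqrt2n^{-2/5}$ outside a vanishing mass.

In passing to the grid population, each value of $F_z(Y_i(z))$ moves by $O_\Pr(n^{-1/2})$, uniformly in $i$, where $F_z$ is the marginal of $Q$. Since $F_z^{-1}$ is locally Lipschitz on $(0,1)$, all but a vanishing fraction of the units move by less than $n^{-2/5}$.
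\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:rate}]
Take $c_0\in(\underline\tau_\beta,c)$, so that $\Psi_P(c_0)\le1-\beta$. If $\Psi_P(c)>0$, its supremum is attained, and strict monotonicity of $F_1$ gives $\Psi_P(c)<\Psi_P(c_0)$. In either case $\Psi_P(c)<1-\beta$. By \eqref{eq:makarov}, some $Q\in\Pi(P)$ has $Q(\tau\le c)>\beta$.

An i.i.d.\ population from $Q$ has $q_\beta(P_n)\le c$ with probability tending to one. Validity then gives $\Pr(L_n\le c)\ge1-\alpha-o(1)$. The data have the same law for an i.i.d.\ population from $P$. By the selection step and Lemma \ref{lem:couple}, it remains to check the two rates for such a population. Property (ii) follows from the Dvoretzky--Kiefer--Wolfowitz inequality.

For property (i), put $h=(\log n/n)^{1/(2r+1)}$ and $E_n=F_{nz}-F_z$. An interval of length $h$ has $F_z$-probability $O(h)$. Apply Bernstein's inequality to the $O(n^2)$ intervals of probability $O(h)$ whose endpoints are $j/n$ quantiles of $F_z$. This shows that, for a constant $C$ and with probability tending to one,
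\[
\sup_{|x-y|\le h}|E_n(x)-E_n(y)|\le C\sqrt{h\log n/n}=Ch^{r+1}.
\]
Let $k$ be a smooth probability density supported on $[-1,1]$. Put $k_h=h^{-1}k(\cdot/h)$ and $G_{nz}=F_z+k_h*E_n$. Then $\sup|F_{nz}-G_{nz}|\le Ch^{r+1}=C(\log n/n)^{\kappa_r}$. For $1\le j\le r+1$,
\[
(k_h*E_n)^{(j)}(x)=\int k_h^{(j)}(s)\{E_n(x-s)-E_n(x)\}\,ds=O(h^{r+1-j}),
\]
so the derivatives of $G_{nz}$ are bounded as required.
\end{proof}

\section{Proof of Theorem \ref{thm:density}}\label{app:density}

A \emph{broken sample} of size $k$ from $Q$ consists of the two coordinate lists of $k$ i.i.d.\ pairs, each list in an independent uniformly random order. In Example \ref{ex:grid}, the original pairs of the treated and control units yield two independent broken samples, of sizes $n_1$ and $n_0$. These four lists determine the ranks, and hence the observed outcomes in each group up to a uniformly random order. Therefore:
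\begin{quote}
$(*)$ For all $Q$ with given marginals, the data from a grid population are obtained from two independent broken samples from $Q$ by one and the same Markov kernel.
\end{quote}

Write $x$ for the control coordinate and $y$ for the treatment coordinate. Suppose that a distribution has density $f$ with respect to the product of its marginals $R_0$ and $R_1$. Relative to independent lists, its broken sample has likelihood ratio
\[
\LR_k(f)=\frac1{k!}\sum_\pi\prod_{i=1}^kf(x_i,y_{\pi(i)}),
\]
where $\pi$ runs over the permutations of $\{1,\dots,k\}$ and $\LR_0=1$. In the next two lemmas the lists are independent, and all densities have marginals $R_0$ and $R_1$. A \emph{step density} is constant on the cells of a finite rectangular grid. The first lemma is the calculation of \citet{bai2005}, written for two densities.

\begin{lemma}\label{lem:second}
For step densities $f$ and $f'$, let $h_k(f,f')=\E\{\LR_k(f)\LR_k(f')\}$ and $K(x,x')=\int f(x,y)f'(x',y)\,dR_1(y)$. Let $\zeta_1,\zeta_2,\dots$ be the finitely many nonzero eigenvalues of $K$ on functions of mean zero, with multiplicity. Then
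\begin{equation}\label{eq:cycle}
h_k(f,f')=\frac1{k!}\sum_\pi\E\prod_iK(x_i,x_{\pi(i)}),\qquad
\sum_{k\ge0}h_k(f,f')s^k=\frac1{1-s}\prod_j\frac1{1-s\zeta_j}
\end{equation}
as formal power series. If $\inf f>0$, then $\sup_kh_k(f,f)<\infty$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:second}]
Integrating out the $y_i$ gives the first identity. Each cycle of length $l$ contributes a factor $\mathrm{tr}K^l$. This equals $1+\sum_j\zeta_j^l$, because $K$ fixes constants and preserves mean zero. By the cycle index formula, the generating function is $\exp(\sum_{l\ge1}s^l\,\mathrm{tr}K^l/l)$, which is the second identity. If $f=f'\ge\varepsilon>0$, then $0\le\zeta_j\le(1-\varepsilon)^2$, and so $h_k\le\prod_j(1-\zeta_j)^{-1}$.
\end{proof}

The second lemma is a contiguity statement \citep[compare][]{harchaoui2020}. We give a direct proof by matrix scaling, which \citet{linial2000} used to approximate permanents.

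\begin{lemma}\label{lem:contig}
If $f$ is bounded and $\inf f>0$, then $1/\LR_k(f)=O_\Pr(1)$ as $k\to\infty$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:contig}]
Let $a_{ij}=f(x_i,y_j)$, with row means $\bar a_{i\cdot}$, column means $\bar a_{\cdot j}$ and overall mean $\bar a$. The matrix
\[
b_{ij}=a_{ij}-(\bar a_{i\cdot}-1)-(\bar a_{\cdot j}-1)+(\bar a-1)
\]
has all row and column means equal to $1$. Since $\E(a_{ij}\mid x_i)=\E(a_{ij}\mid y_j)=1$, Hoeffding's inequality shows that all $b_{ij}$ are positive with probability tending to one. We work on that event.

By \citet{sinkhorn1964}, $a_{ij}=u_iv_jb^*_{ij}$ with positive factors and with $b^*/k$ doubly stochastic. The permanent of a doubly stochastic $k\times k$ matrix is at least $k!/k^k$, by the theorem of Falikman and \citet{egorychev1981}. Hence
\begin{align*}
\log\LR_k(f)&\ge\sum_i\log u_i+\sum_j\log v_j=\frac1k\sum_{i,j}b_{ij}\log\frac{a_{ij}}{b^*_{ij}}\\
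&\ge\frac1k\sum_{i,j}b_{ij}\log\frac{a_{ij}}{b_{ij}}
\ge k(\bar a-1)-\frac1k\sum_{i,j}\frac{(b_{ij}-a_{ij})^2}{a_{ij}}.
\end{align*}
The second inequality is nonnegativity of relative entropy, and the third uses $\log s\le s-1$. The variables $a_{ij}-1$ are bounded, centered and pairwise uncorrelated. So $\E(\bar a-1)^2=O(k^{-2})$ and $\E(b_{ij}-a_{ij})^2=O(k^{-1})$. Both terms on the right are therefore $O_\Pr(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:density}]
Write $\Pr_Q$ for probability under a grid population from $Q$. If $Q\in\Pi(P)$ and $Q(\tau<c)>\beta$, Lemma \ref{lem:couple} and validity give
\begin{equation}\label{eq:null}
\Pr_Q(L_n\le c)\ge1-\alpha-o(1).
\end{equation}
If $\mu\equiv P-P^\cur$ is zero, we may take $Q=P$ and are done. So suppose that $\mu$ has a positive continuous density.

First, we construct $Q$. Take $c_0\in(\tau^\star_{\beta'},c)$. Write the restriction of $\mu$ to a large square as $pR$, where $R$ is a probability measure, and let $\varepsilon$ be the mass of $\mu$ outside the square. The density $f$ of $R$ with respect to the product $R^0$ of its marginals is bounded above and away from zero. By \eqref{eq:makarov} and \eqref{eq:taustar}, some $R^*\in\Pi(R)$ satisfies
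\[
(P-pR+pR^*)(\tau>c_0)\le1-\beta'+2\varepsilon<1-\beta
\]
when the square is large enough. Cut the square into cells of side less than $(c-c_0)/2$, and spread the $R^*$-mass of each cell in proportion to $R^0$. This keeps the marginals and changes $\tau$ by less than $c-c_0$. Then mix in a small proportion of $R^0$. We obtain $\tilde R\in\Pi(R)$ with a step density $\tilde f$ bounded away from zero, such that $Q=P-pR+p\tilde R$ satisfies $Q(\tau<c)>\beta$.

Second, we compare $P$ and $Q$ with $P^0=P-pR+pR^0$. Each is a mixture of a component of weight $p$ and a common remainder. In group $z$, reveal the binomial number $J_z$ of pairs from that component, their broken sample, and all the other pairs. By $(*)$, the conditional probability $\phi_n$ of $\{L_n\le c\}$ given this information is the same function under all three laws. The likelihood ratios of $P$ and $Q$ to $P^0$ are
\[
\LR=\LR_{J_1}(f)\LR_{J_0}(f),\qquad\tilde\LR=\LR_{J_1}(\tilde f)\LR_{J_0}(\tilde f),
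\]
with each factor evaluated on its own group.

By Lemma \ref{lem:second}, $\E_{P^0}\tilde\LR^2\le C$ for a constant $C$. The Cauchy--Schwarz inequality and \eqref{eq:null} give $\liminf\E_{P^0}\phi_n\ge\eta_0\equiv(1-\alpha)^2/C$. Since $J_z\to\infty$ in probability, Lemma \ref{lem:contig} provides $a>0$ with $\limsup\Pr_{P^0}(\LR<a)\le\eta_0/2$. Therefore
\[
\liminf_n\Pr_P(L_n\le c)=\liminf_n\E_{P^0}(\phi_n\LR)\ge a\eta_0/2 .
\]
This constant does not depend on $L_n$. The statement about fixed populations follows from Lemma \ref{lem:couple} and the selection step in Appendix \ref{app:rate}.
\end{proof}

\section{Proof of Theorem \ref{thm:holder}}\label{app:holder}

We build a random copula, carried by rough graphs, whose broken samples are almost indistinguishable from independent lists.

Let $p_j$ be the $j$th prime, $A_j=p_1\cdots p_j$ and $B_j=4^jA_j$, with $A_0=B_0=1$. We use the classical bounds $p_j\le2^j$ and $\prod_{p_j\le l}p_j\le4^l$. Expand $x\in[0,1)$ as $\sum_jx(j)/B_j$, with digits $0\le x(j)<4p_j$. For each $j$ and each string $s$ of $j-1$ digits, let $\theta_j(s)$ be an independent uniform residue modulo $p_j$. Define
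\[
g_j(x)=x(j)+\theta_j\big(x(1),\dots,x(j-1)\big)\bmod p_j,\qquad g(x)=\sum_j\frac{g_j(x)}{A_j}.
\]
Let $C_g$ be the law of $(x,g(x))$ for uniform $x$. The digits $g_j(x)$ are independent and uniform for fixed $\theta$ and uniform $x$, and also for fixed $x$ and random $\theta$. So $C_g$ has uniform marginals, and $\E C_g$ is the uniform distribution $\Leb$ on the unit square. Three lemmas give the properties of $C_g$ that we need.

\begin{lemma}\label{lem:holder}
For every $\theta$, almost all of $[0,1)$ is covered by countably many compact sets on which $g$ is H\"older continuous of every order below one.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:holder}]
Let $D_J$ be the set of $x\in[0,1]$ at distance at least $2^{-j}/B_j$ from $B_j^{-1}\Z$ for all $j\ge J$. It is compact, and its complement has measure at most $2^{2-J}$. Suppose that $x,x'\in D_J$ and $2^{-j-1}/B_{j+1}\le|x-x'|<2^{-j}/B_j$ with $j\ge J$. Then $x$ and $x'$ share $j$ digits, so $|g(x)-g(x')|\le1/A_j$. Also $|x-x'|\ge1/(16^{j+1}A_j)$. Since $A_j\ge j!$, the ratio $|g(x)-g(x')|/|x-x'|^s$ is bounded for every $s<1$.
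\end{proof}

Fix $N$. Let $f(x,y)=A_N$ if the first $N$ digits of $y=\sum_jy(j)/A_j$ are $g_1(x),\dots,g_N(x)$, and $f(x,y)=0$ otherwise. This is a step density with uniform marginals. Let $f'$ be built from an independent copy $g'$, and write $h_k=h_k(f,f')\ge0$.

\begin{lemma}\label{lem:moment}
For all $N$ and $k$, $\E h_k\le128^k$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:moment}]
The case $k=0$ is trivial. Let $x_1,\dots,x_k$ be independent and uniform. For a permutation $\pi$, let $E_j$ be the event that $g_j(x_i)=g'_j(x_{\pi(i)})$ for all $i$. By \eqref{eq:cycle},
\[
\E h_k=\frac1{k!}\sum_\pi I(\pi),\qquad I(\pi)=A_N^k\Pr(E_1\cap\dots\cap E_N).
\]
Fix $\pi$, with $\cyc(\pi)$ cycles. Level $j$ consists of the digits $x_i(j)$ and the shifts $\theta_j$ and $\theta'_j$. Let $\mathcal F_j$ be generated by levels $1,\dots,j$.

First, we compute $\Pr(E_j\mid\mathcal F_{j-1})$. Let $s_i$ be the string of the first $j-1$ digits of $x_i$. The event $E_j$ says that
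\[
x_i(j)-x_{\pi(i)}(j)\equiv\theta'_j(s_{\pi(i)})-\theta_j(s_i)\pmod{p_j}\quad\text{for all }i.
\]
This system is solvable in the digits exactly when $\sum_{i\in\cc}(\theta'_j-\theta_j)(s_i)\equiv0$ for every cycle $\cc$. It then has $p_j^{\cyc(\pi)}$ solutions modulo $p_j$. Let $r_j$ be the rank, modulo $p_j$, of the matrix whose $(\cc,s)$ entry counts the $i\in\cc$ with $s_i=s$. The cycle conditions hold with probability $p_j^{-r_j}$. Hence $\Pr(E_j\mid\mathcal F_{j-1})=p_j^{\cyc(\pi)-r_j-k}$.

Let $\tilde\Pr$ be the law that draws the levels in order, conditioning level $j$ on $E_j$ given $\mathcal F_{j-1}$, for $j\le N$. Then
\begin{equation}\label{eq:tilt}
I(\pi)=\tilde\E\prod_{j\le N}p_j^{\cyc(\pi)-r_j}.
\end{equation}

Second, we bound the ranks. Order the cycles and choose a representative point in each. Let $a_\cc\le N$ be the length of the longest initial string of digits, among the first $N$, that the representative of $\cc$ shares with a point of an earlier cycle. Set $a_\cc=0$ for the first cycle.

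Call $\cc$ free at level $j$ if $p_j>|\cc|$ and $j>a_\cc+1$. In that case the column indexed by the string of its representative vanishes in the rows of earlier cycles. In row $\cc$ its entry lies between $1$ and $|\cc|$, and so is nonzero modulo $p_j$. The free cycles thus index a nonsingular triangular submatrix, and $r_j$ is at least their number. Consequently,
\begin{equation}\label{eq:rank}
\prod_{j\le N}p_j^{\cyc(\pi)-r_j}\le\prod_\cc\Big(A_{a_\cc+1}\prod_{p_j\le|\cc|}p_j\Big)\le4^k\prod_\cc A_{a_\cc+1}.
\end{equation}

Third, we bound the $a_\cc$ under $\tilde\Pr$. Adding a common residue modulo $4p_j$ to the $j$th digits of all points in one cycle preserves $E_j$. Given $\mathcal F_{j-1}$, the law of these digits is therefore unchanged if we add an independent uniform residue to each cycle. Suppose that $b$ of the representatives are each assigned a point in an earlier cycle. Revealing the added residues in order shows that all $b$ match the $j$th digits of their assigned points with conditional probability $(4p_j)^{-b}$.

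Multiply over the levels, and sum over the at most $k$ possible assignments for each cycle. For any integers $0\le b_\cc\le N$, this gives
\[
\tilde\Pr(a_\cc\ge b_\cc\text{ for all }\cc)\le\prod_\cc\frac{k}{B_{b_\cc}}.
\]
Moreover, $\sum_{b\ge0}A_{b+1}/B_b=\sum_{b\ge0}p_{b+1}4^{-b}\le4$. So \eqref{eq:tilt} and \eqref{eq:rank} yield $I(\pi)\le4^k(4k)^{\cyc(\pi)}$. Finally,
\[
\frac1{k!}\sum_\pi(4k)^{\cyc(\pi)}=\binom{5k-1}{k}\le32^k,
\]
which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $0<\varepsilon\le1/32$. Draw $g$, and then draw two independent broken samples, of any sizes $J_1$ and $J_0$, from $(1-\varepsilon)\Leb+\varepsilon C_g$. Their joint law is within $C\varepsilon^2$ in total variation of the corresponding law for $\Leb$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:tv}]
As $N\to\infty$, the distribution with density $f$ converges weakly to $C_g$. Total variation distance is lower semicontinuous under weak convergence. It therefore suffices to treat $f_\varepsilon=1-\varepsilon+\varepsilon f$, uniformly in $N$.

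Replacing $(f,f')$ by $(f_\varepsilon,f'_\varepsilon)$ multiplies each $\zeta_j$ in Lemma \ref{lem:second} by $\varepsilon^2$. With $h_{-1}=0$, the second identity in \eqref{eq:cycle} gives
\[
h_J(f_\varepsilon,f'_\varepsilon)=\sum_{k=0}^J\varepsilon^{2k}(h_k-h_{k-1}).
\]
The chi-square divergence between the two laws is thus
\[
\E\{h_{J_1}(f_\varepsilon,f'_\varepsilon)h_{J_0}(f_\varepsilon,f'_\varepsilon)\}-1
=\sum_{\substack{0\le k\le J_1,\ 0\le l\le J_0\\k+l\ge1}}\varepsilon^{2(k+l)}\E\{(h_k-h_{k-1})(h_l-h_{l-1})\}.
\]
The terms with $k+l=1$ vanish, since $h_0=1$ and $\E h_1=\iint\E f\,\E f'=1$. In the first identity of \eqref{eq:cycle} for $h_{k+l}$, keep only the permutations that preserve $\{1,\dots,k\}$. This shows that $h_kh_l\le\binom{k+l}{k}h_{k+l}$, and so $\E h_kh_l\le256^{k+l}$ by Lemma \ref{lem:moment}. The divergence is therefore at most
\[
2\sum_{j\ge2}(j+1)(256\varepsilon^2)^j=O(\varepsilon^4).
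\]
Total variation distance is at most the square root of the divergence.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:holder}]
Take independent copies $g^{(1)},g^{(2)},\dots$ of $g$ and an integer $b\ge32$. Define
\[
w_i=\frac{b}{(i+b)(i+b-1)},\qquad
C^{(i)}=\sum_{l\le i}w_lC_{g^{(l)}}+\frac{b}{i+b}\Leb,\qquad
C^{(\infty)}=\sum_lw_lC_{g^{(l)}}.
\]
Let $P$ be the random distribution with copula $C^{(\infty)}$ and standard Gaussian marginals. Every realization satisfies (i). To see this, restrict the sets in Lemma \ref{lem:holder} to compact subsets on which $x$ and $g^{(l)}(x)$ stay away from $0$ and $1$. Apply $\Phi^{-1}$ to both coordinates, and interpolate linearly across the gaps. Both operations preserve H\"older continuity.

The step from $C^{(i-1)}$ to $C^{(i)}$ replaces the component $\Leb$ by $(1-\varepsilon_i)\Leb+\varepsilon_iC_{g^{(i)}}$, where $\varepsilon_i=1/(i+b)$. Condition on the earlier graphs and on the pairs drawn from them. Lemma \ref{lem:tv} then shows that this step changes the averaged law of the two broken samples by at most $C\varepsilon_i^2$ in total variation. Also $C^{(0)}=\Leb$, and $C^{(i)}$ is within $b/(i+b)$ of $C^{(\infty)}$ in total variation. Summing over $i$ and using $(*)$, we obtain, for every $n$,
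\[
\big|\E\,\Pr_P(L_n\le c)-\Pr_{P^{\mathrm{ind}}}(L_n\le c)\big|\le C/b,
\]
where $P^{\mathrm{ind}}$ is the law of two independent standard Gaussians and $\E$ averages over $P$.

The law $P^{\mathrm{ind}}$ puts no mass on curves, and $c>2\Phi^{-1}(\beta'/2)$ for some $\beta'>\beta$. Theorem \ref{thm:density} therefore gives $\liminf_n\Pr_{P^{\mathrm{ind}}}(L_n\le c)\ge\eta>0$.

The random variable $P(\tau\le c')$ has mean $\Phi(c'/\sqrt2)<\beta$ and variance at most $\sum_iw_i^2\le1/b$. So the event $\mathcal B=\{P(\tau\le c')<\beta\}$, on which (ii) holds, has probability tending to one as $b\to\infty$. For large enough $b$, the reverse Fatou lemma gives
\[
\E\Big\{1_{\mathcal B}\limsup_n\Pr_P(L_n\le c)\Big\}\ge\eta-C/b-\Pr(\mathcal B^c)\ge\eta/2 .
\]
Hence some realization $P$ satisfies (i), (ii) and $\limsup_n\Pr_P(L_n\le c)\ge\eta/2$. Lemma \ref{lem:couple} and the selection step, applied to grid populations from this $P$, give (iii).
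\end{proof}

\end{document}
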